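# On Drawing an Exact Gibbs Sample from a Linear Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning procedures call for an action drawn with probability proportional to the exponential of $\beta$ times its mean reward, while the means are visible only through noisy evaluations. We determine how many evaluations one exact draw takes when the mean is an unknown affine function on a subset of $\mathbb R^d$. On convex bodies, and more generally for log-concave reference measures, the worst-case number is $\Theta(\beta^2\sqrt d)$ once $\beta\gtrsim\sqrt d$. For arbitrary action sets and reference measures it is $\Theta(\beta^2d/\log d)$ once $\beta\gtrsim\log d$. Both rates are attained by an algorithm called SHIFT, whose cost does not depend on the number of actions. Samplers that fix their design in advance need order $\beta^2d$ evaluations, even on a simplex. On convex bodies adaptivity therefore saves a polynomial factor, and we show that tolerating a vanishing total variation error saves another.

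## 1 Introduction

Our subject is the number of noisy rewards needed to sample from a Gibbs distribution. Let $\mathcal X\subset\mathbb R^d$ be a compact set of actions that affinely spans $\mathbb R^d$, and let $\pi$ be a known probability measure on it. A pull of $x\in\mathcal X$ returns an independent reward with mean $\mu(x)=\theta_0+\langle\theta,x\rangle$, where $(\theta_0,\theta)$ is unknown. We treat both unit-variance Gaussian rewards and arbitrary rewards in $[0,1]$. Given $\beta>0$, an *exact sampler* pulls actions, stops almost surely, and outputs a point with law
$$p(dx)\ \propto\ e^{\beta\mu(x)}\,\pi(dx),$$
whatever the unknown parameters are. Its cost is the expected number of pulls.

The distribution $p$ maximizes expected reward minus $\beta^{-1}$ times the relative entropy to $\pi$, so it is the target of KL-regularized policy optimization. Exactness matters when a guarantee rests on this variational property. For instance, Dughmi, Hartline, Kleinberg and Niazadeh [7] need exact draws to obtain exact incentive compatibility.

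Their work is the closest to ours. For $n$ unrelated arms with bounded rewards, they give an exact sampler of cost $O(\beta^4n^2\log(\beta n))$, and a simpler one whose cost can be exponential in $\beta$. Neither is polynomial in $d$ and $\beta$ on a continuous or combinatorial action set. Other approaches relax exactness. Chen and Ghahramani [6] reduce approximate sampling to best arm identification. Pedramfar and Ravanbakhsh [16] study regret measured in relative entropy, and [5] treats high-accuracy log-concave sampling from stochastic queries. Markov chains for noisy energies [4] are exact only in stationarity. To our knowledge, the dependence of the cost of an exact draw on the dimension has been open.

The answer depends on convexity, and on whether the pulls may respond to earlier rewards. Table 1 gives the three rates.

| Reference measure | Pulls | Worst-case cost | Tight for |
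|---|---|---|---|
| arbitrary or log-concave | non-adaptive | $\Theta(\beta^2d)$ | $\beta\ge 8d$ |
| arbitrary | adaptive | $\Theta(\beta^2d/\log d)$ | $\beta\ge8\log(d+1)$ |
| log-concave, or uniform on a convex body | adaptive | $\Theta(\beta^2\sqrt d)$ | $\beta\ge60\sqrt d$ |

*Table 1: The cost of one exact draw, for $d\ge16$. The first upper bound is for Gaussian rewards. All other bounds hold in both reward models.*

These ranges cover the usual choices of $\beta$. To make the draw $\varepsilon$-optimal in expectation, one takes $\beta=(\log n)/\varepsilon$ for $n$ arms and $\beta=d/\varepsilon$ on a convex body [9].

### 1.1 Contributions and Organization

Section 2 gives a rejection rule that turns one Gaussian estimate of $\beta\theta$ into an exact draw, together with a condition under which it accepts often. Section 3 shows how to find a design that meets the condition, which yields the upper bounds. Section 4 gives the matching lower bounds. We count pulls only: integration, maximization and sampling with known measures are free. The constants are universal but large, and we do not determine the rates for $\beta$ below the ranges in Table 1.

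Several ingredients come from earlier work. The quadratic correction for Gaussian noise is the penalty method of Ceperley and Dewing [4]. Our Markov chain is the proximal sampler of Lee, Shen and Tian [14], with reward noise serving as its Gaussian step. Annealing while re-estimating a covariance follows [9], and adaptive schedules of square-root length appear in [17]. The covariance analysis uses stochastic localization [8, 15, 13] and Klartag's isoperimetric bound [12].

Throughout, $b=\beta\theta$ and $K=\operatorname{conv}\mathcal X$. Logarithms are natural, $\|\cdot\|$ is the operator norm, and *log-concave* means having a log-concave density on $\mathbb R^d$. Proofs are in the Appendix.

## 2 A Family of Penalized Gibbs Distributions

The Kiefer–Wolfowitz theorem [11], applied to the vectors $(1,x)$, gives a distribution $\lambda_0$ on $\mathcal X$ with the following property. Place the origin at its mean and write $G$ for its covariance. Then $0\in K$ and
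$$x^\top G^{-1}x\le d\qquad\text{for all }x\in K.\tag{1}$$
Our algorithms use rewards only through the next lemma.

**Lemma 1.** *(a) An action with rewards in $[0,1]$ and mean $\mu$ can simulate an $N(\mu,1)$ reward exactly, with $O(1)$ expected pulls.*

*(b) Let $\lambda$ be a distribution on $\mathcal X$, let $0\prec\Sigma\preceq\operatorname{Cov}\lambda$, and let $t>0$. A vector $Y\sim N(b,t\Sigma^{-1})$ can be generated from at most $9\beta^2/t+4(d+1)$ Gaussian rewards.*

By part (a), it suffices to prove upper bounds for Gaussian rewards. For a covariance $H\succ0$ and $y\in\mathbb R^d$, define
$$q_y(dx)=\exp\big(\langle y,x\rangle-\tfrac12x^\top Hx-\Phi(y)\big)\,\pi(dx),$$
where $\Phi(y)$ is the logarithmic normalizer. The dependence on $H$ is left implicit. The mean of $q_y$ is $m(y)=\nabla\Phi(y)\in K$. Put
$$\Psi(y)=\Phi\big(y+Hm(y)\big),\qquad Q(y)=\int e^{\Phi(y)-\Psi(y-Hx)}q_y(dx),\qquad Q^*(y)=\max_{x\in\mathcal X}Q(y+Hx),$$
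and define the measure
$$a_y(dx)=\frac{e^{\Phi(y)-\Psi(y-Hx)}}{Q^*(y-Hx)}\,q_y(dx).\tag{2}$$
Since $Q^*(y-Hx)\ge Q(y)$ for every $x\in\mathcal X$, the mass of $a_y$ is at most one.

Let $D=H(K-K)$. We call $y$ *flat* if
$$R_y(u):=\log\int e^{\langle u,\,x-m(y)\rangle}q_y(dx)\le1\qquad\text{for all }u\in3D.\tag{3}$$

**Lemma 2.** *If $Y\sim N(b,H)$, then $\mathbb E\,a_Y$ is a scalar multiple of $p$. If $y$ is flat, then $a_y(\mathcal X)\ge e^{-4}$.*

So a poor design can lower the acceptance probability, but it cannot bias the output. It remains to make $Y$ flat with few pulls.

## 3 SHIFT Algorithm for Exact Gibbs Sampling

Each attempt of the algorithm first runs a pilot, which looks for the directions in which $p$ is spread out. It then measures $b$ more precisely in those directions.

> **SHIFT.** Repeat with fresh rewards until a point is output:
>
> 1. Run a pilot, which returns a distribution $\nu$ on $\mathcal X$ and a number $\tau>0$.
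> 2. Set $H=\tau(G+\operatorname{Cov}\nu)^{-1}$ and obtain $Y\sim N(b,H)$.
> 3. With probability $a_Y(\mathcal X)$, output a draw from $a_Y/a_Y(\mathcal X)$.

The mixture $(\lambda_0+\nu)/2$ has covariance at least $(G+\operatorname{Cov}\nu)/2$, so step 2 takes at most $18\beta^2/\tau+4(d+1)$ pulls. By Lemma 2, SHIFT is exact for any pilot. If $Y$ is flat with probability at least $1/2$, the expected number of attempts is at most $2e^4$.

For log-concave measures, (3) follows from a bound on variances. This allows $\tau$ of order $d^{-1/2}$, provided $\operatorname{Cov}\nu$ is comparable to $\operatorname{Cov}p$. The following pilot tracks that covariance along a path from an estimate of $b$ to $b$ itself. Here $c_1$ is the universal constant of Lemma 3 in the Appendix.

> **Annealed pilot.** Let $t=d^{-1/20}$. Obtain $b_0\sim N(b,d^{-2/5}G^{-1})$, and write $b_s=(1-s)b_0+sb$ and $p_s\propto e^{\langle b_s,x\rangle}\pi$. Set $s=0$ and $\nu=p_0$, and draw $x\sim p_0$.
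>
> While $s<1$, for at most $\lceil12d^{2/5}/c_1\rceil+1$ phases, put $\Sigma=\operatorname{Cov}\nu$ and $H=t\Sigma^{-1}$ and do the following.
>
> 1. Obtain independent $Y,Y'\sim N(b,H)$. Let $U=[(Y-b_0)^\top\Sigma(Y'-b_0)]_++d^{4/5}$, and set $s\leftarrow\min\{1,\,s+c_1/(2\sqrt U)\}$.
> 2. From $x$, run two independent chains of 121 moves, ending at $x'$ and $x''$. A move from $z$ obtains a fresh $Y_s\sim N(b_s,H)$ and draws the next point from $q_{Y_s+Hz}$.
> 3. Set $x\leftarrow x'$. With one more fresh $Y_s$, set $\nu\leftarrow q_{Y_s+Hx''}$.
>
> Return $\nu$ and $\tau=c_1/(15\sqrt d)$.

The vector $Y_s$ is available although $b_s$ is unknown. Take $(1-s)b_0+sY$ with $Y\sim N(b,H)$, and add independent $N(0,(1-s^2)H)$ noise.

When $d$ is below a universal constant $d_0$, the pilots of this section are replaced by the fixed design at the end of Section 4. Our main result is as follows.

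**Theorem 1.** *If $\pi$ is log-concave, then SHIFT with the annealed pilot is an exact sampler of cost $O(\beta^2\sqrt d+d^{7/5})$. In particular, its cost is $O(\beta^2\sqrt d)$ for $\beta\ge\sqrt d$.*

The proof also shows that the pilot is itself an approximate sampler.

**Corollary 1.** *For log-concave $\pi$, a draw within total variation distance $O(d^{-1/5})$ of $p$ can be produced at cost $O(\beta^2d^{9/20}+d^{7/5})$.*

**SHIFT without convexity.** For a general $\pi$, use a pilot with a single round. Let $\tau=(\log d)/(56d)$ and $H_0=\tau G^{-1}$. Obtain $Y_0\sim N(b,H_0)$, and return $\tau$ and $\nu=q_{Y_0}$, computed with $H_0$.

**Theorem 2.** *For every $\mathcal X$ and $\pi$ with $d\ge2$, SHIFT with the one-round pilot is an exact sampler of cost $O(\beta^2d/\log d+d)$.*

The setting of [7] is the special case in which $\mathcal X$ consists of the $n=d+1$ vertices of a simplex.

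## 4 Lower Bounds for Adaptive and Non-Adaptive Samplers

The following bounds hold for Gaussian rewards and for Bernoulli rewards. They apply even if exactness is required only when all means lie in $[1/4,3/4]$.

**Theorem 3 (Adaptive lower bounds).** *Let $d\ge16$.*

*(a) Let $\pi$ be uniform on the convex body $\mathcal X=\{x:\|x\|_1\le d,\ \|x\|_2\le3\sqrt d\}$, and let $\beta\ge60\sqrt d$. Every exact sampler has cost at least $\beta^2\sqrt d/675$ when $\mu\equiv1/2$.*

*(b) Let $\pi$ be uniform on the set $\mathcal X$ of the $n=d+1$ vertices of a simplex, and let $\beta\ge8\log n$. Every exact sampler has cost at least $\beta^2n/(24\log n)$ when $\mu\equiv1/2$.*

Together with Corollary 1, part (a) shows that exactness can cost a polynomial factor more than a vanishing error.

Call a sampler *non-adaptive* if it repeatedly pulls a fixed finite list of actions and may stop after any complete pass.

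**Theorem 4 (Non-adaptive lower bound).** *Let $\pi$ be uniform on a solid simplex $\mathcal X$, with $d\ge2$ and $\beta\ge8d$. Every non-adaptive exact sampler has cost at least $\beta^2(d+1)/288$ on some instance.*

This order is attainable for every $\pi$ with Gaussian rewards. Run SHIFT with $\nu$ a point mass and $\tau=1/(12d)$, so that every attempt pulls the same list. By (1), $|\langle u,x-x'\rangle|\le12\tau d=1$ for all $u\in3D$ and $x,x'\in K$. Every $y$ is therefore flat, and the cost is $O(\beta^2d+d)$.

Adaptivity thus improves the worst-case cost by a factor of order $\log d$ for general action sets, and by a factor of order $\sqrt d$ for convex bodies.

## A Appendix

### A.1 Proof of Lemma 1

(a) Randomized rounding turns each reward into a coin of bias $\mu$. Propose $z$ with density proportional to $e^{-z^2/2+z_+}$, and flip a Poisson$(|z|)$ number of coins. Accept if $z\ge0$ and all are heads, or if $z<0$ and all are tails. This is the exponentiation device used in [7], and it accepts with probability $e^{z\mu-z_+}$.

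An accepted $z$ has density proportional to $e^{-z^2/2+z\mu}$, so it is $N(\mu,1)$. Each proposal uses $O(1)$ expected flips and is accepted with probability at least $1/(1/2+\sqrt e)$.

(b) By Carathéodory's theorem, we may take $\lambda$ finitely supported without changing its first two moments. Let $M=\sum_x\lambda(x)(1,x)(1,x)^\top$. The sparsification theorem of [1] gives weights $w_x\ge0$, at most $4(d+1)$ of them nonzero, such that
$$M\preceq\sum_xw_x(1,x)(1,x)^\top\preceq9M.$$
The top left entry shows that $\sum_xw_x\le9$.

Pull each $x$ exactly $\lceil w_x\beta^2/t\rceil$ times. The least squares estimate of $(\theta_0,\theta)$ is unbiased and Gaussian, with known covariance at most $(t/\beta^2)M^{-1}$. The $\theta$-block of $M^{-1}$ is $(\operatorname{Cov}\lambda)^{-1}\preceq\Sigma^{-1}$. Multiply the estimate of $\theta$ by $\beta$, and add independent Gaussian noise to bring its covariance up to $t\Sigma^{-1}$. ∎

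### A.2 Proof of Lemma 2

**Step 1: Exactness.** Let $h=e^{-\Psi}/Q^*$. Then (2) reads
$$a_y(dx)=e^{\langle y,x\rangle-x^\top Hx/2}\,h(y-Hx)\,\pi(dx).$$
The density $\gamma$ of $N(b,H)$ satisfies
$$\gamma(y)\,e^{\langle y,x\rangle-x^\top Hx/2}=e^{\langle b,x\rangle}\,\gamma(y-Hx).$$
Integrating over $y$ gives $\mathbb E\,a_Y(dx)=\mathbb E[h(Y)]\,e^{\langle b,x\rangle}\pi(dx)$, which is a multiple of $p$.

**Step 2: Acceptance.** Let $y$ be flat, and write $m=m(y)$ and $R=R_y$. Then
$$\Phi(y+u)=\Phi(y)+\langle m,u\rangle+R(u),$$
where $R$ is convex and takes values in $[0,1]$ on $3D$. The set $D$ is convex and symmetric, and it contains $HK$.

Fix $v\in D$ and $x\in\mathcal X$. Let $m'=m(y+v-Hx)=m+\nabla R(v-Hx)$, and let $u=v+H(m'-x)\in2D$. Then
$$\Psi(y+v-Hx)=\Phi(y+u)=\Phi(y)+\langle m,v\rangle+\langle Hm,m-x\rangle+\langle Hm,\nabla R(v-Hx)\rangle+R(u).$$
Convexity gives
$$\pm\langle Hm,\nabla R(v-Hx)\rangle\le R(v-Hx\pm Hm)-R(v-Hx)\le1.$$
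Since $e^{\Phi(y+v)}q_{y+v}(dx)=e^{\Phi(y)+\langle v,x\rangle}q_y(dx)$, it follows that
$$Q(y+v)=\int e^{\langle v+Hm,\,x-m\rangle+\eta(x)}q_y(dx)\qquad\text{with }-2\le\eta(x)\le1.$$
As $R(v+Hm)\in[0,1]$, we obtain $e^{-2}\le Q(y+v)\le e^2$ for every $v\in D$. Hence $Q^*(y-Hx)\le e^2$ for all $x\in\mathcal X$, and $a_y(\mathcal X)\ge e^{-2}Q(y)\ge e^{-4}$. ∎

### A.3 Three lemmas on log-concave measures

We use the following known facts about a log-concave $\rho$ with covariance $A$, for $d\ge2$ and locally Lipschitz $f$. The constants $C$ and $C_0$ are universal.

- **(F1)** [2] A centered linear functional $L$ with variance $\sigma^2$ satisfies $\|L\|_{L^k(\rho)}\le Ck\sigma$ for all $k\ge1$.
- **(F2)** [3] If $\rho$ is proportional to $e^{-t|x|^2/2}$ times a log-concave function, then $\operatorname{Var}_\rho f\le t^{-1}\mathbb E_\rho|\nabla f|^2$. In particular, $\|A\|\le1/t$.
- **(F3)** [12] For $r\in\{1,2\}$, we have $\|f-\mathbb E_\rho f\|_{L^r(\rho)}\le(C_0\|A\|\log d)^{1/2}\,\big\||\nabla f|\big\|_{L^r(\rho)}$.

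The two cases of (F3) are the Cheeger and Poincaré forms of Klartag's bound. All the measures to which we apply these facts have compact support.

**Lemma 3.** *There is a universal $c_1\in(0,1]$ with the following property. Let $\rho$ be log-concave, and let $L$ be a centered linear functional with variance at most $c_1^2$. Then $\mathbb E_\rho e^{\pm L}\le\sqrt2$, and the measure $\rho'\propto e^L\rho$ satisfies*
$$\tfrac12\operatorname{Cov}\rho\preceq\operatorname{Cov}\rho'\preceq2\operatorname{Cov}\rho,\qquad\int(d\rho/d\rho')^2\,d\rho'\le2.$$

*Proof.* Let $\sigma^2$ be the variance of $L$. For small $\sigma$, expanding the exponential and using (F1) gives $\|e^{\pm L}-1\|_{L^2(\rho)}=O(\sigma)$. Thus $\mathbb E_\rho e^{\pm L}=1+O(\sigma)$ and $\|d\rho'/d\rho-1\|_{L^2(\rho)}=O(\sigma)$.

If $V$ is a linear functional standardized under $\rho$, then Cauchy–Schwarz and (F1) give $\mathbb E_{\rho'}V=O(\sigma)$ and $\mathbb E_{\rho'}V^2=1+O(\sigma)$. Finally, the integral in the statement equals $\mathbb E_\rho e^L\cdot\mathbb E_\rho e^{-L}$. All claims follow for $c_1$ small enough. ∎

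For the next two lemmas, let $\rho$ be log-concave with $\operatorname{Cov}\rho\preceq4I$. Draw $x\sim\rho$, and set $y=tx+\sqrt t\,g$ with $g$ an independent standard Gaussian vector. The conditional law of $x$ given $y$ is
$$\rho_y(dz)\propto e^{\langle y,z\rangle-t|z|^2/2}\rho(dz).$$
The first estimate is of a standard kind [8, 13]. We prove the two-sided form that we need.

**Lemma 4.** *If $d\ge d_0$ and $t\le d^{-1/20}$, then $\mathbb P(\|\operatorname{Cov}\rho_y-\operatorname{Cov}\rho\|>1/8)\le d^{-12}$.*

*Proof.* Observe the process $sx+B_s$, where $B$ is a Brownian motion. Let $A_s$ be the conditional covariance of $x$ at time $s$. The stochastic localization equation [15, 13] is
$$dA_s=\sum_iT_i\,dW_i-A_s^2\,ds,\qquad T_i=\mathbb E_s[\bar x_i\,\bar x\bar x^\top].$$
Here $W$ is a Brownian motion, $\mathbb E_s$ is the conditional expectation, and $\bar x=x-\mathbb E_sx$. Stop when $\|A_s-A_0\|$ reaches $1/8$. Until then $\|A_s\|\le5$.

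For a unit vector $v$, let $T_v=\sum_iv_iT_i$. Cauchy–Schwarz and (F3), applied to $\bar x^\top T_v\bar x$, give
$$\|T_v\|_F^2=\mathbb E_s\big[\langle v,\bar x\rangle\,\bar x^\top T_v\bar x\big]\le\big(4C_0\|A_s\|^3\log d\big)^{1/2}\|T_v\|_F.$$
By symmetry of third moments, $v^\top(\sum_iT_i^2)v=\|T_v\|_F^2$. So $\sum_iT_i^2\preceq\omega I$ until the stopping time, where $\omega=500C_0\log d$.

Let $M_s$ be the stopped martingale part of $A_s-A_0$. For symmetric $M,T$ and even $j+l$, diagonalizing $M$ and applying Young's inequality gives $\operatorname{tr}(M^jTM^lT)\le\operatorname{tr}(M^{j+l}T^2)$. Itô's formula therefore yields
$$\mathbb E\operatorname{tr}M_t^{2k}\le k(2k-1)\,\omega\int_0^t\mathbb E\operatorname{tr}M_s^{2k-2}\,ds.$$
By induction, $\mathbb E\operatorname{tr}M_t^{2k}\le(2k-1)!!\,d\,(\omega t)^k$.

The drift has norm at most $25t\le1/16$, so stopping by time $t$ forces $\|M_t\|\ge1/16$. Markov's inequality with $k=300$ bounds the probability of this by $O(d^{-14}\log^{300}d)$. ∎

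Let $P$ be the Markov kernel that moves from $x$ to a draw from $\rho_{tx+\sqrt tg}$. It preserves $\rho$. The pilot needs two chains with a common start to become nearly independent. A spectral gap alone does not give this, so we prove it directly.

**Lemma 5.** *If $d\ge d_0$ and $t=d^{-1/20}$, then $\int\mathrm{TV}(P^{121}(x,\cdot),\rho)\,\rho(dx)\le d^{-3}$.*

*Proof.* Write $Pf(x)=\mathbb EF(tx+\sqrt tg)$, where $F(y)=\mathbb E_{\rho_y}f$. If $|f|\le1$, Gaussian integration by parts gives $|\nabla Pf|\le\sqrt t\le1$.

For smooth $f$, we have $\nabla F(y)=\operatorname{Cov}_{z\sim\rho_y}(f(z),z)$, and so $|\nabla F(y)|^2\le\|\operatorname{Cov}\rho_y\|\operatorname{Var}_{\rho_y}f$. Let $x_0,y_1,x_1,y_2,\dots$ be the trajectory of the chain. By Jensen's inequality, (F2) and (F3),
$$|\nabla Pf(x)|^2\le\mathbb E\big[\kappa(y_1)\,|\nabla f(x_1)|^2\mid x_0=x\big],\qquad\kappa(y)=\min\{1,\ C_0t^2\|\operatorname{Cov}\rho_y\|^2\log d\}.$$
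Iterating, every measurable $f$ with $|f|\le1$ satisfies
$$|\nabla P^{121}f(x)|^2\le\Gamma(x)^2:=\mathbb E\Big[\prod_{j=1}^{120}\kappa(y_j)\ \Big|\ x_0=x\Big].$$
When $x_0\sim\rho$, Lemma 4 applies to every $y_j$. Hence
$$\mathbb E_\rho\Gamma^2\le(25C_0t^2\log d)^{120}+120\,d^{-12}\le d^{-10}.$$

Let $r(x,z)$ be the density of $P^{121}(x,\cdot)$ with respect to $\rho$. By Gaussian smoothing and compactness, it is smooth in $x$, with derivatives bounded on the support. For fixed $x$, choosing $f=\operatorname{sign}\partial_{x_i}r(x,\cdot)$ shows that $\int|\partial_{x_i}r(x,z)|\,\rho(dz)\le\Gamma(x)$.

Stationarity gives $\int r(x,z)\rho(dx)=1$. Apply the $L^1$ case of (F3) to $r(\cdot,z)$ and integrate over $z$:
$$\iint|r-1|\,d\rho\,d\rho\le(4C_0\log d)^{1/2}\,d\;\mathbb E_\rho\Gamma\le d^{-3}.\qquad∎$$

### A.4 Proof of Theorem 1 and Corollary 1

For $d<d_0$, the fixed design gives both statements, so assume $d\ge d_0$. The pilot has $O(d^{2/5})$ phases, each with a constant number of Gaussian vectors. By Lemma 1 it always uses $O(\beta^2d^{9/20}+d^{7/5})$ pulls.

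We first analyze an *ideal* pilot, in which $x'$ and $x''$ are replaced by fresh independent draws from $p_s$. We show that with high probability every phase starts and ends with
$$\tfrac12\operatorname{Cov}p_s\preceq\operatorname{Cov}\nu\preceq2\operatorname{Cov}p_s.\tag{4}$$
This holds initially, since $\nu=p_0$.

**Step 1: The path is short.** Let $v=b-b_0$ and $\sigma^2(s)=\operatorname{Var}_{p_s}\langle v,x\rangle$. The variable $d^{2/5}v^\top Gv$ is $\chi^2_d$, so $v^\top Gv\le4d^{3/5}$ with probability at least $1-1/d$. On this event, (1) gives
$$\int_0^1\sigma^2(s)\,ds=\mathbb E_{p_1}\langle v,x\rangle-\mathbb E_{p_0}\langle v,x\rangle\le4d^{4/5}.\tag{5}$$

**Step 2: One phase.** Suppose that (4) holds at the start of a phase, which moves from $s$ to $s'$. Let $V=v^\top\Sigma v\in[\sigma^2(s)/2,\,2\sigma^2(s)]$. The statistic $(Y-b_0)^\top\Sigma(Y'-b_0)$ has mean $V$ and variance $2tV+t^2d$. By Chebyshev's inequality, it is within $(V+d^{4/5})/2$ of $V$, except with probability at most $12d^{-3/5}$. In that case
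$$\sigma^2(s)/4\le U\le3\big(\sigma^2(s)+d^{4/5}\big).\tag{6}$$
Then $(s'-s)\sigma(s)\le c_1$, so Lemma 3 applies to the tilt from $p_s$ to $p_r$ for every $r\in[s,s']$.

Use coordinates in which $\Sigma=I$, so that $H=tI$ and $I/4\preceq\operatorname{Cov}p_{s'}\preceq4I$. The new $\nu$ is exactly the measure $\rho_y$ of Lemma 4, with $\rho=p_{s'}$ and $y=tx''+(Y_{s'}-b_{s'})$. Except with probability $d^{-12}$, its covariance is within $1/8$ of $\operatorname{Cov}p_{s'}$, which restores (4).

**Step 3: The number of phases.** Call a run *good* if none of the exceptional events of Steps 1 and 2 occurs. This has probability $1-O(d^{-1/5})$.

In a good run, $\sigma^2(r)\ge\sigma^2(s)/2$ on $[s,s']$. By (6), every phase with $s'<1$ satisfies
$$\int_s^{s'}\sqrt{\sigma^2(r)+d^{4/5}}\,dr\ge\frac{c_1}{2\sqrt U}\sqrt{\frac U6}\ge\frac{c_1}5.$$
By (5) and Cauchy–Schwarz, the same integral over $[0,1]$ is at most $\sqrt5\,d^{2/5}$. A good run therefore reaches $s=1$ within the allowed number of phases. It ends with $\operatorname{Cov}p\preceq2\operatorname{Cov}\nu$.

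**Step 4: The actual pilot.** In the ideal pilot, the carried point $x$ influences nothing else. Given the other variables, it has law $p_s$ at the start of each phase. Suppose that the run is good up to the choice of $s'$, and let $P$ be the kernel of a move. In the coordinates of Step 2, this is the kernel of Lemma 5 for $\rho=p_{s'}$. Cauchy–Schwarz and Lemmas 3 and 5 give
$$\int\mathrm{TV}\big(P^{121}(x,\cdot),p_{s'}\big)\,p_s(dx)\le\sqrt{2d^{-3}}.$$

Given $x$, the two chains are independent. Couple their endpoints optimally with the ideal pair, and use the same randomness elsewhere. The probability that the two pilots first disagree in a given phase, with the ideal run good so far, is then at most $2\sqrt2\,d^{-3/2}$.

Summing over phases, the actual pilot agrees with a good ideal run with probability $1-O(d^{-1/5})$. The final $x$ of a good ideal run has law $p$, which proves Corollary 1.

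**Step 5: Flatness.** Condition on a pilot output with $\operatorname{Cov}p\preceq2\operatorname{Cov}\nu$, and use coordinates in which $G+\operatorname{Cov}\nu=I$. In step 2 of SHIFT we then have $H=\tau I$ and $\operatorname{Cov}p\preceq2I$. By (1), $|x|\le\sqrt d$ on $K$.

For the analysis only, draw an independent $x^*\sim p$. Lemma 4, with $\rho=p$ and $t=\tau$, shows that $\operatorname{Cov}q_{Y+Hx^*}\preceq3I$ with probability at least $1-d^{-12}$. On this event, $q_Y$ is the tilt of $q_{Y+Hx^*}$ by the vector $-Hx^*$, whose length is at most $c_1/15$. So $\operatorname{Cov}q_Y\preceq6I$ by Lemma 3.

Every $u\in3D$ has length at most $6c_1/15$. Hence $\operatorname{Var}_{q_Y}\langle u,x\rangle\le216c_1^2/225<c_1^2$, and Lemma 3 gives $R_Y(u)\le\log\sqrt2$.

Thus $Y$ is flat with overall probability $1-O(d^{-1/5})\ge1/2$. Each attempt costs $O(\beta^2\sqrt d+d^{7/5})$, and Theorem 1 follows from Lemma 2. ∎

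### A.5 Proof of Theorem 2

We may assume $d\ge18^4$. Let $\ell=\tau d=(\log d)/56$. Since $H\preceq H_0$, (1) gives $x^\top Hx\le x^\top H_0x\le\ell$ on $K$.

**Step 1: Comparing $q_Y$ with $\nu$.** Put $w(x)=\exp(\langle Y-b,x\rangle-x^\top Hx/2)$, and define $w_0$ likewise from $Y_0$ and $H_0$. Then $q_Y\propto wp$ and $\nu\propto w_0p$.

For each $x$, we have $\mathbb Ew_0=1$ and $\mathbb Ew_0^{-1}\le e^\ell$. Given $Y_0$, both $\mathbb Ew^2$ and $\mathbb Ew^{-1}$ are at most $e^\ell$. By Markov's inequality, with probability at least $1/2$,
$$\int w_0\,dp\le6,\qquad\int w^{-1}dp\le6e^\ell,\qquad\int\frac{w^2}{w_0}\,dp\le6e^{2\ell}.$$
Jensen's inequality gives $1/\int w\,dp\le\int w^{-1}dp$. So on this event
$$\chi:=\int\Big(\frac{dq_Y}{d\nu}\Big)^2d\nu=\frac{\int w_0\,dp}{(\int w\,dp)^2}\int\frac{w^2}{w_0}\,dp\le6^4e^{4\ell}.$$

**Step 2: Flatness.** Let $u=3Hz$ with $z\in K-K$, and put $\alpha=12\ell$. Then $z^\top Hz\le4\ell$, and $|\langle u,x-x'\rangle|\le\alpha$ for all $x,x'\in K$. Since $H(\operatorname{Cov}\nu)H\preceq\tau H$,
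$$\operatorname{Var}_\nu\langle u,x\rangle\le36\tau\ell=\frac{\alpha^2}{4d}.$$
Let $\varphi(x)=\langle u,x-\mathbb E_\nu x\rangle^2\le\alpha^2$. By Cauchy–Schwarz,
$$\operatorname{Var}_{q_Y}\langle u,x\rangle\le\mathbb E_{q_Y}\varphi\le\big(\chi\,\alpha^2\,\mathbb E_\nu\varphi\big)^{1/2}\le\frac{18\alpha^2e^{2\ell}}{\sqrt d}.$$
A centered variable $L$ with $|L|\le\alpha$ satisfies $\mathbb Ee^L\le1+e^\alpha\operatorname{Var}(L)/\alpha^2$. Therefore
$$R_Y(u)\le18e^{14\ell}/\sqrt d=18d^{-1/4}\le1.$$
So $Y$ is flat with probability at least $1/2$. Each attempt costs $O(\beta^2/\tau+d)$, which proves the theorem. ∎

### A.6 Proof of Theorem 3

Consider two affine mean functions $\mu$ and $\mu+f/\beta$, both with values in $[1/4,3/4]$, and let $p$ and $p'$ be their Gibbs laws. For Gaussian or Bernoulli rewards, the relative entropy between the two reward laws at $x$ is at most $3f(x)^2/\beta^2$.

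Let an exact sampler pull $X_1,\dots,X_N$. We may assume $\mathbb E_\mu N<\infty$. The chain rule for the stopped history and data processing, as in [10, Lemma 1], give
$$\log\mathbb E_pe^f-\mathbb E_pf=\mathrm{KL}(p\,\|\,p')\le\frac3{\beta^2}\,\mathbb E_\mu\sum_{j=1}^Nf(X_j)^2.\tag{7}$$

(a) Under the uniform law on $\{\|x\|_1\le d\}$, the coordinate $x_i$ has density $\frac12(1-|r|/d)^{d-1}$. For $d\ge16$, this is at least $\frac12e^{-4\sqrt d}$ on $[\sqrt d,2\sqrt d]$. Given $x_i=r$, the other coordinates have expected squared norm
$$(d-|r|)^2\,\frac{2(d-1)}{d(d+1)}\le2d.$$
That squared norm is therefore at most $4d$ with probability at least $1/2$. If it is, and $x_i\in[\sqrt d,2\sqrt d]$, then $x\in\mathcal X$. Consequently
$$\pi(x_i\ge\sqrt d)\ge\tfrac14\sqrt d\,e^{-4\sqrt d}\ge e^{-4\sqrt d}.$$

Take $\mu\equiv1/2$ and $f(x)=5x_i$, which is allowed because $|f|\le15\sqrt d\le\beta/4$. By symmetry $\mathbb E_\pi f=0$, so the left side of (7) is at least $\sqrt d$. Summing over $i$ and using $|X_j|^2\le9d$ gives $d^{3/2}\le675\,d\,\mathbb EN/\beta^2$.

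(b) Every function on the vertices of a simplex is affine. Take $\mu\equiv1/2$, and let $f$ equal $2\log n$ at vertex $i$ and zero elsewhere. The left side of (7) is at least $(1-2/n)\log n\ge\frac12\log n$. So vertex $i$ is pulled at least $\beta^2/(24\log n)$ times in expectation. Sum over $i$. ∎

### A.7 Proof of Theorem 4

Use barycentric coordinates $x_0,\dots,x_d$. For some $i$, the average of $x_i^2$ over the sampler's list is at most $1/(d+1)$. Choose $j\ne i$, and let $S=x_i+x_j$ and $\mu=(1+S)/4$.

Under $p$, the ratio $x_i/S$ is uniform on $[0,1]$ and independent of $S$. The density of $1-S$ is proportional to $r^{d-2}e^{-\beta r/4}(1-r)_+$. This is a Gamma density times a nonincreasing function, so $\mathbb E_p(1-S)\le4(d-1)/\beta\le1/2$. It follows that
$$\operatorname{Var}_px_i\ge\mathbb E_pS^2/12\ge1/48.$$

Apply (7) with $f=\varepsilon x_i$, divide by $\varepsilon^2$, and let $\varepsilon\downarrow0$. Since the sampler stops only after complete passes,
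$$\frac1{96}\le\frac12\operatorname{Var}_px_i\le\frac{3\,\mathbb EN}{\beta^2(d+1)}.\qquad∎$$
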